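\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the $T^{2/3}$ Bound\\ for Projection-free Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

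\begin{document}
\maketitle

\begin{abstract}
Projection-free online algorithms access their decision set only through linear optimization. Hazan and Minasyan showed that averaging perturbed leaders gives regret $T^{2/3}$ on smooth convex losses with one linear optimization per round. Existing proofs use convex duality and the Lipschitz gradient of a smoothed support function.

We give a proof that uses neither. Its one lemma is an integral along a chord of a ball. The proof covers the same algorithms, gives smaller constants, and lowers the dimension factor from $\sqrt d$ to $d^{1/4}$. The high probability bound follows from one application of the scalar Azuma--Hoeffding inequality and has no $\log T$ factor.
\end{abstract}

\section{Introduction}

Online gradient descent projects onto the decision set in every round. For nuclear-norm balls, flow polytopes and many other sets, a projection costs far more than the maximization of a linear function. Projection-free algorithms use only the cheaper operation, and aim to use it about once per round.

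With this budget, Online Frank--Wolfe \citep{HK12} has regret of order $T^{3/4}$ after $T$ rounds. \citet{HM20} lowered the exponent to $2/3$ for smooth losses. They analyze a sampled version of Follow-the-Perturbed-Leader (FPL), which plays the average of several perturbed leaders. Holding each average fixed for a block of rounds then gives their Online Smooth Projection Free (OSPF) algorithm. Both algorithms can be described in a few lines, and this paper gives an analysis of comparable length.

\subsection{Our Results}

We reprove the main theorem of \citet[Theorem~3.1]{HM20} for all values of its parameters and against adaptive adversaries. This is Theorem~\ref{thm:main} below. It leads to their headline result, which we state informally here.

\begin{theorem}\label{thm:informal}
On any sequence of $T$ smooth convex losses, OSPF makes at most $T$ linear optimization calls and has expected regret $O(T^{2/3})$. With probability at least $1-\sigma$ its regret is $O\big(T^{2/3}(1+\sqrt{\log(1/\sigma)})\big)$.
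\end{theorem}

In Theorem~\ref{thm:informal} the adversary may adapt between blocks, but not within a block. The original blocking argument also needs this condition, although it does not state it. The condition cannot be dropped: Appendix~\ref{app:adaptive} gives an adversary that adapts within blocks and forces regret $\Omega(T^{5/6})$ on OSPF.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{0.3\textwidth}|p{0.21\textwidth}|p{0.38\textwidth}|}
\hline
Analysis & Regret bound from & Key estimate from\\
\hline
\citet{HM20} & primal--dual framework & gradient formula, Stokes' theorem, descent lemma\\
\hline
\citet{SN20} & duality with the regularized leader & gradient formula, Lipschitz stability, conjugacy\\
\hline
Assembled from known parts (Section~\ref{sec:related}) & telescoping & gradient formula, overlap of shifted balls, descent lemma\\
\hline
\textbf{This paper} & telescoping & one integral along a chord\\
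\hline
\end{tabular}
\caption{Routes to the regret bound of sampled FPL.}\label{tab:routes}
\end{table}

\paragraph{Techniques.}
Let $\Phi$ be the support function of the decision set, averaged over a ball. The first three routes in Table~\ref{tab:routes} share three steps. They show that $\Phi$ is differentiable and that its gradient is the mean perturbed leader (the gradient formula). They show that this vector field is Lipschitz. Finally they convert the Lipschitz bound into a quadratic inequality.

We prove the quadratic inequality directly. It involves only one direction, that of the current loss gradient, so we cut the ball into chords parallel to this direction. Along each chord the error cancels except near the two ends, and the ends are controlled by the norm bound on the decision set.

Summing the inequality over the rounds bounds the regret by a constant plus one bounded scalar per round. The means of these scalars give the expected regret, and their concentration gives the high probability bound. The vector martingale inequality of \citet{Pin94} and the union bound over rounds, both used in the original proof, are then unnecessary.

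\paragraph{Paper structure.}
Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:statement} states the algorithms and bounds. Section~\ref{sec:means} contains the deterministic half of the proof. Section~\ref{sec:samples} contains the probabilistic half, followed by blocking and the high probability bounds. The two appendices are not used in these proofs.

\subsection{Related Work}\label{sec:related}

\paragraph{Projection-free online learning.}
\citet{HK12} adapted the method of \citet{FW56} to the online setting. Their rate is now known to be the best dimension-free one, by the lower bounds of \citet{Sin26}, \citet{Agg26} and \citet{WGKT26}. The last of these covers randomized learners and linear losses, so some dependence on the dimension in Theorem~\ref{thm:informal} is necessary.

\paragraph{Sampled perturbed leaders.}
The closest works are \citet{HM20}, who use the primal--dual method of \citet{SS07}, and \citet{SN20}, who view the perturbation as an implicit regularizer and also treat optimism. We take from \citet{HM20} the algorithms, the blocking reduction, and the use of smoothness to compare the gradient at a sample average with the gradient at its mean.

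\paragraph{Perturbation as smoothing.}
\citet{KV05} analyze FPL through a be-the-leader induction and the overlap of shifted noise distributions. The telescoping of $\Phi$ that we use instead comes from \citet{ALST14}, who also obtain the factor $d^{1/4}$ for linear losses with Gaussian noise. \citet{YNS12} and \citet{DBW12} show that averaging over a ball gives a Lipschitz gradient with constant of order $\sqrt d$.

Combining these smoothing results with the sampling step of Hazan and Minasyan gives the third row of Table~\ref{tab:routes}, which is the shortest proof we know how to assemble from earlier work. In particular, the inequality in Lemma~\ref{lem:chord} also follows from known smoothing results. Our contribution is its direct proof and the short argument built on it.

\section{Problem Setting}\label{sec:setting}

In round $t$ the player picks $x_t\in\K$, and the adversary simultaneously picks a loss $f_t$. The adversary is adaptive: $f_t$ may depend on all earlier rounds, but not on the random draws of round $t$. The regret is
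\[
\Reg_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\K}\sum_{t=1}^T f_t(x).
\]
Norms are Euclidean, $\B$ is the unit ball of $\R^d$, and $v\sim\B$ is a uniform point of it. We write $\nabla_t=\nabla f_t(x_t)$ and $\nabla_{1:t}=\nabla_1+\dots+\nabla_t$, with $\nabla_{1:0}=0$. The following assumptions are in force throughout.

\begin{assumption}
The set $\K\subset\R^d$ is nonempty, convex and compact, and $\|x\|\le D$ on $\K$.
\end{assumption}

\begin{assumption}
Each $f_t$ is convex and differentiable, and $\|\nabla f_t\|\le G$ on $\K$.
\end{assumption}

A loss is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz on $\K$.

\paragraph{Linear Optimization Oracle.}
Given $y\in\R^d$, the oracle returns a point $\Or(y)\in\K$ that attains $\M(y)=\max_{x\in\K}\ip{y}{x}$. Ties are broken by any fixed measurable rule. For a parameter $\delta>0$, define the averaged value and the averaged answer
\[
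\Phi(y)=\E_{v\sim\B}\,\M(y+v/\delta),\qquad
\mu(y)=\E_{v\sim\B}\,\Or(y+v/\delta)\in\K .
\]

\section{Algorithm and Main Theorem}\label{sec:statement}

Both algorithms below are those of \citet{HM20}.

\begin{algorithm}[h]
\caption{Sampled FPL, with parameters $\delta$ and $m$}\label{alg:sampled}
\begin{algorithmic}
\FOR{$t=1$ \TO $T$}
\STATE draw independent $v_t^1,\dots,v_t^m\sim\B$
\STATE play $x_t=\frac1m\sum_{j=1}^m\Or(-\nabla_{1:t-1}+v_t^j/\delta)$ and record $\nabla_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\delta>0$, every $m\ge1$ and every adaptive adversary, Algorithm~\ref{alg:sampled} satisfies
\begin{equation}\label{eq:general}
\E[\Reg_T]\le \frac D\delta+\frac{\delta\sqrt d\,DG^2T}{2}+\frac{GDT}{\sqrt m}.
\end{equation}
If the losses are $\beta$-smooth, it also satisfies
\begin{equation}\label{eq:smooth}
\E[\Reg_T]\le \frac D\delta+\frac{\delta\sqrt d\,DG^2T}{2}+\frac{\beta D^2T}{m}.
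\end{equation}
\end{theorem}

\begin{remark}
The corresponding terms in \citet[Theorem~3.1]{HM20} are $2D/\delta$, $\delta dDG^2T/2$, and either $2GDT/\sqrt m$ or $4\beta D^2T/m$. Thus Theorem~\ref{thm:main} implies their theorem term by term.
\end{remark}

\begin{algorithm}[h]
\caption{OSPF, with parameters $\delta$ and $k$ and any starting point $x_0\in\K$}\label{alg:ospf}
\begin{algorithmic}
\FOR{$t=1$ \TO $T$}
\STATE if $k$ divides $t$, compute $x_t$ as in Algorithm~\ref{alg:sampled} with $m=k$; otherwise set $x_t=x_{t-1}$
\STATE play $x_t$ and record $\nabla_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

OSPF makes at most $t$ oracle calls in its first $t$ rounds. Its action is constant on each of the blocks
\[
I_i=\{1\le t\le T:\lfloor t/k\rfloor=i\},\qquad 0\le i<n:=\lfloor T/k\rfloor+1.
\]
Call an adversary \emph{block-oblivious} if it fixes all the losses of each block before the perturbations of that block are drawn. Every oblivious adversary is block-oblivious.

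\begin{corollary}\label{cor:ospf}
Run Algorithm~\ref{alg:ospf} with $\delta=1/(kGd^{1/4}\sqrt n)$.
\begin{enumerate}
\item[(i)] If $k=\lceil T^{1/2}\rceil$, then $\E[\Reg_T]=O(GDd^{1/4}T^{3/4})$ against every adaptive adversary.
\item[(ii)] If $k=\lceil T^{1/3}\rceil$, the losses are $\beta$-smooth and the adversary is block-oblivious, then
\[
\E[\Reg_T]\le\big(9GDd^{1/4}+2\beta D^2\big)\,T^{2/3}.
\]
\end{enumerate}
\end{corollary}

\section{The Case of Exact Means}\label{sec:means}

A player who could compute $\mu$ would play $\hat x_t=\mu(-\nabla_{1:t-1})$. The next theorem bounds the regret of this player, and charges any other player one inner product per round. It holds for every realized sequence of losses and actions.

\begin{theorem}\label{thm:path}
For any actions $x_1,\dots,x_T\in\K$, put $\hat x_t=\mu(-\nabla_{1:t-1})$ and $Z_t=\ip{\nabla_t}{x_t-\hat x_t}$, where $\nabla_t=\nabla f_t(x_t)$. Then
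\begin{equation}\label{eq:path}
\Reg_T\le\frac D\delta+\frac{\delta\sqrt d\,DG^2T}{2}+\sum_{t=1}^TZ_t .
\end{equation}
\end{theorem}

The theorem is obtained by summing the following inequality.

\begin{lemma}\label{lem:chord}
For all $y,g\in\R^d$,
\[
\Phi(y+g)-\Phi(y)-\ip{g}{\mu(y)}\le\tfrac12\,\delta\sqrt d\,D\,\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Write $g=he$, where $h=\|g\|$ and $e$ is a unit vector. The left side is the average, over $z$ in the ball $y+\B/\delta$, of
\[
\psi(z)=\M(z+he)-\M(z)-h\ip{e}{\Or(z)}.
\]
Fix a chord $\{w+se:a\le s\le b\}$ of this ball. For $s\in\R$ let $p(s)=\ip{e}{\Or(w+se)}$, so that $|p|\le D$. Optimality of the oracle's answers gives, for $s<s'$,
\[
(s'-s)\,p(s)\le\M(w+s'e)-\M(w+se)\le(s'-s)\,p(s').
\]
So $p$ is nondecreasing, and by Riemann sums the increments of $\M$ along this line are the integrals of $p$. Therefore
\begin{align*}
\int_a^b\psi(w+se)\,ds
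&=\int_0^h\!\!\int_a^b\big(p(s+u)-p(s)\big)\,ds\,du\\
&=\int_0^h\Big(\int_b^{b+u}p-\int_a^{a+u}p\Big)\,du
\;\le\;\int_0^h2Du\,du\;=\;Dh^2 .
\end{align*}
The chords parallel to $e$ are indexed by a $(d-1)$-dimensional ball of radius $1/\delta$. By Fubini's theorem, the average of $\psi$ is therefore at most $\delta\kappa_dDh^2$, where $\kappa_d=\omega_{d-1}/\omega_d$ and $\omega_d$ is the volume of the unit ball of $\R^d$ (with $\omega_0=1$).

Finally, $\kappa_d\le\sqrt d/2$ by induction. We have $\kappa_1=1/2$ and $\kappa_2=2/\pi$, and the recursion $\omega_d=2\pi\omega_{d-2}/d$ gives $\kappa_{d+2}/\kappa_d=(d+2)/(d+1)\le\sqrt{(d+2)/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Apply the lemma with $y=-\nabla_{1:t-1}$ and $g=-\nabla_t$, and sum over $t$:
\[
\sum_{t=1}^T\ip{\nabla_t}{\hat x_t}+\Phi(-\nabla_{1:T})\le\Phi(0)+\frac{\delta\sqrt d\,DG^2T}{2}.
\]
Cauchy--Schwarz gives $\Phi(0)\le D/\delta$. For every $x\in\K$ we have $\Phi(y)\ge\E\ip{y+v/\delta}{x}=\ip yx$, so the left side is at least $\sum_t\ip{\nabla_t}{\hat x_t-x}$. The claim follows because, by convexity,
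\[
f_t(x_t)-f_t(x)\le\ip{\nabla_t}{x_t-x}=\ip{\nabla_t}{\hat x_t-x}+Z_t.\qedhere
\]
\end{proof}

\section{Oracle Efficiency via Sampling}\label{sec:samples}

It remains to bound the mean of $Z_t$ when $x_t$ is a sample average.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\E_t$ denote expectation given $f_t$ and all earlier rounds. Under $\E_t$, the action $x_t$ is an average of $m$ independent vectors, each with mean $\hat x_t$ and norm at most $D$. Hence
\[
\E_t[x_t-\hat x_t]=0,\qquad \E_t\|x_t-\hat x_t\|^2\le D^2/m .
\]
For general losses this gives
\begin{equation}\label{eq:Zgeneral}
\E_tZ_t\le G\,\E_t\|x_t-\hat x_t\|\le GD/\sqrt m .
\end{equation}
The vector $\nabla f_t(\hat x_t)$ is constant under $\E_t$, so for $\beta$-smooth losses
\begin{equation}\label{eq:Zsmooth}
\E_tZ_t=\E_t\ip{\nabla f_t(x_t)-\nabla f_t(\hat x_t)}{x_t-\hat x_t}\le\beta D^2/m .
\end{equation}
Now take expectations in \eqref{eq:path}.
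\end{proof}

\subsection{Reduction to OSPF}

\begin{proof}[Proof of Corollary~\ref{cor:ospf}]
Treat each block $I_i$ as a single round with loss $\sum_{t\in I_i}f_t$. This game has $n$ rounds and gradient bound $kG$, and in case (ii) its losses are $k\beta$-smooth. Apply Theorem~\ref{thm:path} to it, with terms $Z_0,\dots,Z_{n-1}$. Since $Z_0\le2kGD$, our choice of $\delta$ gives
\begin{equation}\label{eq:blocks}
\Reg_T\le\tfrac32\,GDd^{1/4}k\sqrt n+2kGD+\sum_{i=1}^{n-1}Z_i .
\end{equation}
In every block $i\ge1$ the action is drawn by the rule of Algorithm~\ref{alg:sampled} with $m=k$.

(i) However the losses are chosen, $Z_i$ is at most $kG$ times the distance from the block's action to its conditional mean. So $\E Z_i\le kG\cdot D/\sqrt k$, as in \eqref{eq:Zgeneral}. Substitute $k,n\le2\sqrt T$.

(ii) The loss of a block is fixed before its samples are drawn, so \eqref{eq:Zsmooth} gives $\E_iZ_i\le k\beta\cdot D^2/k=\beta D^2$. Substitute $k\le2T^{1/3}$ and $n\le2T^{2/3}$, and use $3\sqrt2+4<9$.
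\end{proof}

With the original tuning $\delta=2/(kG\sqrt{dn})$, the same computation gives the same bounds with $\sqrt d$ in place of $d^{1/4}$.

\begin{remark}
OSPF makes one call per round on average. To make at most one call in every round, run one copy on the even blocks and another on the odd blocks, both starting from $x_0$. For $i\ge2$, the $k$ calls needed for block $I_i$ can then be made during the $k$ rounds of $I_{i-1}$. The regret is at most the sum of the two copies' regrets, so the bounds of Corollary~\ref{cor:ospf} at most double. This interleaving goes back to \citet{WO02}, and \citet{Agg26} uses it for the same purpose.
\end{remark}

\subsection{High Probability Bounds}

We use the Azuma--Hoeffding inequality in the following form \citep[Lemma~A.7]{CBL06}. Let $Z_1,\dots,Z_N\in[-c,c]$ be adapted to a filtration, and let $\E_t$ condition on its $\sigma$-field at time $t-1$. Then, with probability at least $1-\sigma$,
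\begin{equation}\label{eq:azuma}
\sum_{t=1}^NZ_t\le\sum_{t=1}^N\E_tZ_t+c\sqrt{2N\log(1/\sigma)} .
\end{equation}

\begin{theorem}\label{thm:hp}
Let $\sigma\in(0,1)$. With probability at least $1-\sigma$, the regret of Algorithm~\ref{alg:sampled} exceeds the right side of \eqref{eq:general}, or of \eqref{eq:smooth} for smooth losses, by at most $2GD\sqrt{2T\log(1/\sigma)}$. In the setting of Corollary~\ref{cor:ospf}(ii), with probability at least $1-\sigma$,
\[
\Reg_T\le\Big(9GDd^{1/4}+2\beta D^2+8GD\sqrt{\log(1/\sigma)}\Big)\,T^{2/3}.
\]
\end{theorem}

\begin{proof}
For the first claim, apply \eqref{eq:azuma} with $c=2GD$ to the sum in \eqref{eq:path}, and use \eqref{eq:Zgeneral} or \eqref{eq:Zsmooth}. For the second, apply it with $c=2kGD$ to the sum in \eqref{eq:blocks}, and use $\E_iZ_i\le\beta D^2$ and $2k\sqrt{2n}\le8T^{2/3}$.
\end{proof}

Corollary~\ref{cor:ospf}(ii) and Theorem~\ref{thm:hp} together prove Theorem~\ref{thm:informal}.

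\section{Discussion}

The $T^{2/3}$ bound rests on a cancellation along chords, a telescoping sum and the variance of an average. Sampling errors do not propagate between rounds because \eqref{eq:path} holds for whichever gradients actually occur. The dimension enters once, as the ratio of the ball's cross-section to its volume.

For OSPF, the proof also shows where the adversary matters: \eqref{eq:Zsmooth} needs the loss to be fixed before the samples are drawn. We do not settle whether a different algorithm of the same cost attains $T^{2/3}$ against an adversary that adapts in every round.

\appendix

\section{Adversaries that adapt within a block}\label{app:adaptive}

The following example shows that no analysis of OSPF can extend Corollary~\ref{cor:ospf}(ii) to all adaptive adversaries.

\begin{proposition}
Let $\K=[-1,1]$, $\delta>0$ and $2\le k\le T/3$. There is an adaptive adversary, using linear losses with $G=1$, against which Algorithm~\ref{alg:ospf} has $\E[\Reg_T]=\Omega(T/\sqrt k)$. For $k=\Theta(T^{1/3})$ this is $\Omega(T^{5/6})$.
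\end{proposition}

\begin{proof}
Group the blocks of full length into pairs $(I_1,I_2),(I_3,I_4),\dots$, of which there are $\Omega(T/k)$. The loss is zero outside these pairs and in the first round of every block. In the first block of a pair, the adversary observes the action $x$, sets $s=\operatorname{sign}(x)$, and plays $z\mapsto sz$ in the remaining $k-1$ rounds. In the last $k-1$ rounds of the second block it plays $z\mapsto-sz$.

The losses of each pair sum to the zero function. So the regret equals the player's total loss, and every pair starts with cumulative gradient zero. Hence $x$ is an average of $k$ independent uniform signs, with $\E x^2=1/k$ and $\E x^4\le3/k^2$. H\"older's inequality gives
\[
\E|x|\ge(\E x^2)^{3/2}/(\E x^4)^{1/2}\ge1/\sqrt{3k}.
\]
The action $x'$ of the second block is an average of terms $\operatorname{sign}(-(k-1)s+v/\delta)$ with $v$ symmetric and independent of $s$, so $\E[-sx']\ge0$. Each pair thus costs $(k-1)\,\E[\,|x|-sx'\,]\ge(k-1)/\sqrt{3k}$ in expectation.
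\end{proof}

\section{The non-smooth tail bound for large samples}

\citet[Theorem~5.4]{HM20} give two tail bounds for Algorithm~\ref{alg:sampled}. Theorem~\ref{thm:hp} implies the smooth one term by term. The non-smooth one has the sampling term $2GDT\sqrt{\log(2T/\sigma)/m}$, which is smaller than that of Theorem~\ref{thm:hp} when $m$ is much larger than $T$. For completeness we derive it from \eqref{eq:path} as well.

The inequality of \citet{McD89} concerns a function of $m$ independent variables that changes by at most $c$ when one variable changes. Such a function exceeds its mean by more than $\lambda$ with probability at most $\exp(-2\lambda^2/(mc^2))$. Apply this under $\E_t$ to $\|x_t-\hat x_t\|$, with $c=2D/m$, and take a union bound over $t$. With probability at least $1-\sigma$, every $t\le T$ satisfies
\[
Z_t\le G\|x_t-\hat x_t\|\le\frac{GD}{\sqrt m}\Big(1+\sqrt{2\log(T/\sigma)}\Big)\le\frac{2GD}{\sqrt m}\sqrt{\log(2T/\sigma)} .
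\]
Substituting in \eqref{eq:path} gives the bound.

\end{document}
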